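\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\App}{\operatorname{App}}
\newcommand{\ASB}{\textnormal{\textsc{ASB}}}
\newcommand{\Brem}{B^{\mathrm{rem}}}
\newcommand{\Trem}{T^{\mathrm{rem}}}
\newcommand{\Badd}{B^{\mathrm{add}}}
\newcommand{\rsupp}{\rho^{\mathrm{supp}}}
\newcommand{\Gbd}{G_{\mathrm{bd}}}

\title{The Budget Need Not Last:\\A Short Regret Proof for the Audited Surrogate Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret guarantee of the Audited Surrogate Bandit (\ASB) of Lee and Kosorok, which competes with $N$ policies over $K$ actions while observing only $B$ primary outcomes in $T$ rounds. The original proof combines three concentration arguments for the policy learner, a Chernoff analysis showing that the budget lasts to the horizon, and a coupling. We give a short, self-contained proof that uses one potential and one application of Markov's inequality. A counting argument charges the rounds left after the budget runs out to earlier acquisitions. The potential is the cube root of the exponentiated charged regret divided by the weight of the comparator policy. For the same algorithm and tuning, we obtain regret at most $29\,T\sqrt{K\log(12NT/\delta)\log(8T)/B}$ with probability at least $1-\delta$. The original conditions on the pacing intervals and the reserve parameter are no longer needed.
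\end{abstract}

\section{Introduction}

A learner that has spent its measurement budget must keep acting without further measurements. This complicates the analysis of the Audited Surrogate Bandit (\ASB) of \citet{lee2026}, which sees a surrogate after each action and then decides at random whether to pay for the primary outcome. Their main guarantee, Theorem~3 of that paper, bounds the regret of \ASB\ against the best of $N$ policies by
\begin{equation}
\label{eq:original}
  \widetilde O\!\left[\min\left\{T,\ \sqrt{KT\log(N/\delta)}\left(1+\sqrt{T/B}\right)\right\}\right]
\end{equation}
with probability at least $1-\delta$, for $K$ actions, $T$ rounds, and a hard budget of $B$ acquisitions.

Their proof, the only one we know of, treats early exhaustion of the budget as a failure. It excludes this failure through an induction over pacing intervals, a Chernoff bound in each interval, and a Kullback--Leibler calculation showing that each interval can afford its reserve. Separately, it combines a pathwise exponential-weights inequality with concentration bounds for the estimated gains, their second moments, and the sampled actions. A coupling with an auxiliary learner joins the two parts.

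We replace this argument with two observations.
\begin{itemize}[leftmargin=1.4em]
\item \emph{Early exhaustion can be paid for on every path.} The budget runs out early only if the minimum acquisition probability of \ASB\ produces a surplus of acquisitions over some window. A deterministic count bounds the number of lost rounds in terms of that surplus, so these rounds can be added to the regret as a charge with nonpositive drift. This removes the interval induction, the Chernoff and Kullback--Leibler estimates, and the coupling.
\item \emph{One potential controls all the randomness.} Divide the exponentiated charged regret by the current weight of the comparator. In one round this ratio is multiplied by three factors, so its cube root grows by at most their average. This replaces the pathwise weights inequality and all three concentration bounds.
\end{itemize}
The resulting theorem has an explicit universal constant and holds for every interval partition and every value of the reserve parameter.

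The closest earlier analyses are those of exponential weights for contextual bandits \citep{auer2002,beygelzimer2011} and for label-efficient feedback \citep{cesabianchi2005,audibert2010}. Stopping an analysis when a resource is depleted is standard in online allocation \citep{balseiro2023}, and reciprocal posterior weights are familiar as martingales \citep{waudbysmith2020}. Appendix~\ref{app:proof} contains the complete proof, and Appendix~\ref{app:related} records the origin of its ingredients.

\section{Budgeted Acquisition after a Surrogate}
\label{sec:problem}

We use the model of \citet{lee2026}. Round $t\in\{1,\ldots,T\}$ presents a context $X_t$. The learner plays one of $K$ actions, $A_t$, and sees a surrogate $S_t$. Write $Z_t=(X_t,A_t,S_t)$, and let $\calF_{t-1}$ be the history of earlier rounds, including the learner's random draws. From $(\calF_{t-1},Z_t)$ the learner computes a probability $\rho_t$. It draws a fresh $\omega_t\sim\mathrm{Unif}(0,1)$, sets $Q_t=\one\{\omega_t<\rho_t\}$, and sees the primary outcome $Y_t\in[0,1]$ only if $Q_t=1$. The assumptions are
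\[
  Q_t\perp Y_t\mid(\calF_{t-1},Z_t),
  \qquad
  \E(Y_t\mid\calF_{t-1},X_t,A_t)=r^\star(X_t,A_t),
\]
where $r^\star$ takes values in $[0,1]$. Every path must satisfy $\sum_tQ_t\le B$, where $B\in\{1,\ldots,T\}$.

Let $\Pi$ be a class of $N$ deterministic policies. Let $R_T$ be the learner's regret against the best action of each round, measured by $r^\star$, and let $\App_T(\Pi)$ be the smallest such regret of a policy in $\Pi$ on the same contexts. The quantity to be bounded is
\[
  R_T-\App_T(\Pi)=\max_{\pi\in\Pi}\sum_{t=1}^TD_{t,\pi},
  \qquad
  D_{t,\pi}:=r^\star\{X_t,\pi(X_t)\}-r^\star(X_t,A_t)\in[-1,1].
\]

\section{Audited Surrogate Bandit}
\label{sec:asb}

This section restates Algorithms~1 and~2 of \citet{lee2026} in the form used by their Theorem~3, which has no initialization phase.

\subsection{Policy learning}

\paragraph{Actions and relevance.}
\ASB\ maintains a distribution $\mu_t$ on $\Pi$, with $\mu_1$ uniform. It draws $A_t\sim p_t$, where
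\[
  \bar p_t(a)=\sum_\pi\mu_t(\pi)\one\{\pi(X_t)=a\},
  \qquad
  p_t=(1-\varepsilon)\bar p_t+\varepsilon u_t,
\]
and $u_t$ is the uniform law on the support of $\bar p_t$. All sums over actions range over this support. On it, define
\[
  c_{t,\pi}(a)=\frac{\one\{\pi(X_t)=a\}-\bar p_t(a)}{p_t(a)},
  \qquad
  \ell_t(a)=\max_\pi|c_{t,\pi}(a)|.
\]

\paragraph{Gains and update.}
Let $h_t\in[0,1]$ be any prediction of $Y_t$ computed from $(\calF_{t-1},Z_t)$. Then
\begin{equation}
\label{eq:update}
  G_{t,\pi}=c_{t,\pi}(A_t)\left\{h_t+\frac{Q_t}{\rho_t}(Y_t-h_t)-\frac12\right\},
  \qquad
  \mu_{t+1}(\pi)\propto\mu_t(\pi)\exp\{\eta G_{t,\pi}+\eta^2G_{t,\pi}^2\},
\end{equation}
with $G_{t,\pi}=0$ if $\rho_t=0$. The definition of $\bar p_t$ gives $\sum_\pi\mu_t(\pi)G_{t,\pi}=0$.

\paragraph{Tuning.}
For $\delta\in(0,1)$, the original parameter choices are
\begin{equation}
\label{eq:tuning}
\begin{gathered}
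  L=\log\frac{12NT}{\delta},
  \qquad
  \beta=\frac{B}{T\log(8T)},
  \qquad
  \alpha=\frac{\beta}{K},
  \qquad
  \varepsilon=\min\left\{\frac12,\sqrt{\frac{KL}{T}}\right\},\\
  \Gbd=\frac{K}{2\varepsilon}+\frac1\alpha,
  \qquad
  \eta=\min\left\{\frac1{2\Gbd},\sqrt{\frac{L}{3KT+T/\alpha}}\right\}.
\end{gathered}
\end{equation}
Lee and Kosorok write $L_T$, $\bar\rho_T^{\mathrm{supp}}$, and $\eta_\star$ for $L$, $\beta$, and $\eta$. Since $\log8>2$, we have $\alpha\le\beta<1/2$ and $2K<1/\alpha$.

\subsection{Hard-budget acquisition}

\paragraph{Boundary rules.}
Put $\Brem_t=B-\sum_{i<t}Q_i$ and $\Trem_t=T-t+1$. If $\Brem_t=0$, then $\rho_t=0$. If $\Brem_t=\Trem_t$, then $\rho_t=1$, and this \emph{final fill} continues through round $T$. Together these rules force exactly $B$ acquisitions. Rounds on which neither applies are called \emph{stochastic}.

\paragraph{Floor and additional acquisitions.}
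On every round define, with $0/0=0$,
\begin{equation}
\label{eq:floor}
  \rsupp_t=\min\left\{1,\ \frac{\beta\,\ell_t(A_t)}{\sum_ap_t(a)\ell_t(a)}\right\},
  \qquad
  F_t=\one\{\omega_t<\rsupp_t\}.
\end{equation}
A stochastic round uses $\rho_t\in[\rsupp_t,1]$. An acquisition on such a round is a \emph{floor} acquisition if $F_t=1$ and an \emph{additional} acquisition otherwise.

\paragraph{Interval caps.}
The horizon is divided into consecutive intervals $I_1,\ldots,I_J$, where $I_j$ has first round $s_j$ and length $n_j$. If round $s_j$ is stochastic, set $q_j=\Brem_{s_j}/\Trem_{s_j}$. The interval's target is $\lceil q_jn_j\rceil$, which for $j=J$ is the whole remaining budget. Given a reserve parameter $\zeta\in(0,1)$, let $m_j$ be the least integer $m$ satisfying
\[
  \beta n_j<m\le\lceil q_jn_j\rceil,
  \qquad
  n_j\operatorname{kl}(m/n_j\,\|\,\beta)\ge\log(1/\zeta),
\]
where $\operatorname{kl}$ is the Bernoulli relative entropy. If there is none, let $m_j=\lceil q_jn_j\rceil$. (The original support reserve is $m_j-1$.) The interval's cap is $\Badd_j=\lceil q_jn_j\rceil-m_j$. In either case,
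\begin{equation}
\label{eq:cap}
  0\le\Badd_j\le\max\bigl\{0,\ \lceil q_jn_j\rceil-\lceil\beta n_j\rceil\bigr\}.
\end{equation}
This is the only property of $\Badd_j$ that we use.

Once $I_j$ contains $\Badd_j$ additional acquisitions, its remaining stochastic rounds use $\rho_t=\rsupp_t$, so the cap is never exceeded. Until then, \ASB\ selects $\rho_t\in[\rsupp_t,1]$ using past relevance scores and fitted models of the surrogate and the residual. We allow any selection from this range based on $(\calF_{t-1},Z_t)$.

\section{Regret under the Hard Budget}

We first state the guarantee and then describe the two objects on which its proof rests.

\subsection{The guarantee}

\begin{theorem}[Best-in-class regret with an explicit constant]
\label{thm:main}
In the model of Section~\ref{sec:problem}, let \ASB\ use the tuning \eqref{eq:tuning}, any interval partition, and any $\zeta\in(0,1)$. With probability at least $1-\delta$,
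\[
  R_T-\App_T(\Pi)
  \le
  \min\left\{T,\ 29\sqrt{KT\log(12NT/\delta)\log(8T)}\,\sqrt{T/B}\right\}.
\]
\end{theorem}

For $N\ge2$ we have $\log(12NT/\delta)\le\{1+\log_2(12T)\}\log(N/\delta)$, so Theorem~\ref{thm:main} gives \eqref{eq:original} with a hidden factor of order $\log(8T)$. For $N=1$ the learner always follows the single policy, and the left side is zero.

The original theorem takes a fixed number $J$ of intervals, each occupying a constant fraction of the horizon, and sets $\zeta=\delta/(2J)$. It is therefore a special case of Theorem~\ref{thm:main}. As in the original, the fitted models may be arbitrarily inaccurate.

\subsection{Proof structure: charged regret and reciprocal weight}

\paragraph{Charged regret.}
Let $\sigma\le T$ be the round of the $B$th acquisition. Later rounds contribute at most $T-\sigma$ to the regret. To account for them, fix $\pi\in\Pi$ and $s\in\{1,\ldots,T\}$, and define
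\begin{equation}
\label{eq:charged}
  \xi_t^{\pi,s}
  =\one\{t\le\sigma\}\left[D_{t,\pi}+\one\{t\ge s\}\left(\frac{F_t}{\beta}-1\right)\right].
\end{equation}
The added term compares floor acquisitions with their nominal rate $\beta$. We show that on every path some $s$ makes the added terms total at least $T-\sigma-1/\beta$.

\paragraph{Reciprocal weight.}
The potential is the sum over $(\pi,s)$ of
\begin{equation}
\label{eq:potential}
  P_t^{\pi,s}
  =\left\{\frac{\exp\bigl(\eta\sum_{i\le t}\xi_i^{\pi,s}\bigr)}{\mu_{t+1}(\pi)}\right\}^{1/3}.
\end{equation}
When $\pi$ outperforms the learner, the numerator and denominator grow at the same expected rate, apart from exploration and second-order terms. The denominator cannot exceed one, so a bound on the potential is a bound on the charged regret.

\section{Discussion}

The proof uses two features of the stochastic acquisition rounds. The floor \eqref{eq:floor} controls the importance weights, and the cap \eqref{eq:cap} permits additional spending only after the nominal cost of the floor has been set aside. The Chernoff margin in the reserve and the geometry of the intervals play no part, so both can be chosen on practical grounds.

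The longer argument of \citet{lee2026} also yields two intermediate facts that we bypass. Under their conditions, a sufficiently large budget lasts to the final round with high probability. They also obtain a regret inequality in terms of residual second moments. Neither fact is part of the guarantee \eqref{eq:original}. Their lower bound and their results on acquisition timing are separate from it and are not revisited here.

\section*{Generative AI disclosure}
This manuscript, including its proofs, was written by an AI model.

\begin{thebibliography}{10}

\bibitem[Audibert and Bubeck(2010)]{audibert2010}
J.-Y. Audibert and S.~Bubeck.
Regret bounds and minimax policies under partial monitoring.
\emph{Journal of Machine Learning Research}, 11:2785--2836, 2010.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
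\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Balseiro et~al.(2023)]{balseiro2023}
S.~R. Balseiro, H.~Lu, and V.~Mirrokni.
The best of many worlds: Dual mirror descent for online allocation problems.
\emph{Operations Research}, 71(1):101--119, 2023.

\bibitem[Beygelzimer et~al.(2011)]{beygelzimer2011}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire.
Contextual bandit algorithms with supervised learning guarantees.
In \emph{AISTATS}, 2011. arXiv:1002.4058.

\bibitem[Cesa-Bianchi et~al.(2005)]{cesabianchi2005}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
Minimizing regret with label efficient prediction.
\emph{IEEE Transactions on Information Theory}, 51(6):2152--2162, 2005.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007. arXiv:math/0602629.

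\bibitem[Lee and Kosorok(2026)]{lee2026}
K.~Lee and M.~R. Kosorok.
The surrogate is not the reward: Post-surrogate primary-outcome acquisition in contextual bandits.
arXiv:2610.06610, 2026.

\bibitem[Loynes(1962)]{loynes1962}
R.~M. Loynes.
The stability of a queue with non-independent inter-arrival and service times.
\emph{Proceedings of the Cambridge Philosophical Society}, 58(3):497--520, 1962.

\bibitem[Waudby-Smith and Ramdas(2020)]{waudbysmith2020}
I.~Waudby-Smith and A.~Ramdas.
Confidence sequences for sampling without replacement.
In \emph{NeurIPS}, 2020. arXiv:2006.04347.

\bibitem[Wintenberger(2017)]{wintenberger2017}
O.~Wintenberger.
Optimal learning with Bernstein online aggregation.
\emph{Machine Learning}, 106:119--141, 2017. arXiv:1404.1356.

\end{thebibliography}

\appendix

\section{Regret Analysis}
\label{app:proof}

Section~\ref{app:count} gives the deterministic count, Section~\ref{app:round} computes the moments of one round, and Section~\ref{app:main} bounds the potential. We abbreviate $\E_t(\cdot)=\E(\cdot\mid\calF_{t-1},X_t)$. The event $\{t\le\sigma\}=\{\Brem_t>0\}$ belongs to $\calF_{t-1}$.

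\subsection{Pathwise cost of exhaustion}
\label{app:count}

\begin{lemma}[Rounds after exhaustion]
\label{lem:count}
On every path there is an $s\in\{1,\ldots,\sigma\}$ with
\[
  T-\sigma\le\frac1\beta+\sum_{t=s}^\sigma\left(\frac{F_t}{\beta}-1\right).
\]
\end{lemma}

\begin{proof}
If $\sigma=T$, take $s=T$. Otherwise final fill never starts, so rounds $1,\ldots,\sigma$ are stochastic. Among the intervals that start by round $\sigma$, let $I_j$ be the last with $q_j\ge\beta$. There is one because $q_1=B/T>\beta$. Take $s=s_j$. By \eqref{eq:cap}, the later ones have cap zero, and
\[
  \Badd_j\le(q_j-\beta)n_j+1\le(q_j-\beta)\Trem_s+1=\Brem_s-\beta(T-s+1)+1.
\]
Rounds $s,\ldots,\sigma$ contain $\Brem_s$ acquisitions, of which at most $\Badd_j$ are additional. Hence $\sum_{t=s}^\sigma F_t\ge\beta(T-s+1)-1$. Divide by $\beta$ and subtract $\sigma-s+1$.
\end{proof}

\subsection{Moments of one round}
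\label{app:round}

\begin{lemma}[Range, mean, and second moment]
\label{lem:round}
Fix $(\pi,s)$ and write $\xi_t=\xi_t^{\pi,s}$. On $\{t\le\sigma\}$, both $|G_{t,\pi}|$ and $|\xi_t|$ are at most $\Gbd$, and
\[
  \E_t(\xi_t-G_{t,\pi})\le\varepsilon,
  \qquad
  \E_t\sum_{\pi'}\mu_t(\pi')G_{t,\pi'}^2\le\frac3\alpha,
  \qquad
  \E_t\xi_t^2\le\frac3\alpha.
\]
\end{lemma}

\begin{proof}
\emph{Gains.}
Write $c=c_{t,\pi}(A_t)$. All weights are positive, so the support of $p_t$ contains $\pi(X_t)$. On this support, $p_t\ge\max\{\bar p_t/2,\varepsilon/K\}$ and $p_t\ell_t\le1$. Therefore $|c|\le K/\varepsilon$, and
\begin{equation}
\label{eq:coefficients}
\begin{aligned}
  \E_t|c|&=\sum_a\bigl|\one\{\pi(X_t)=a\}-\bar p_t(a)\bigr|\le2,\\
  \E_t\sum_{\pi'}\mu_t(\pi')c_{t,\pi'}^2(A_t)&=\sum_a\frac{\bar p_t(a)\{1-\bar p_t(a)\}}{p_t(a)}\le2K.
\end{aligned}
\end{equation}
The denominator in \eqref{eq:floor} is at most $K$, so $\rho_t\ge\rsupp_t\ge\min\{1,\alpha|c|\}$. If $c=0$, then $G_{t,\pi}=0$. Otherwise $\rho_t>0$, $|c|(1/\rho_t-1)\le1/\alpha$, and
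\[
  G_{t,\pi}=c\,(Y_t-1/2)+c\,(Q_t/\rho_t-1)(Y_t-h_t).
\]
For $Q_t=1$ this gives $|G_{t,\pi}|\le|c|/2+1/\alpha\le\Gbd$. For $Q_t=0$ we have $G_{t,\pi}=c(h_t-1/2)$, which obeys the same bound.

Given $(\calF_{t-1},Z_t,Y_t)$, the factor $Q_t/\rho_t-1$ has mean zero and variance $1/\rho_t-1$. Thus $\E_tG_{t,\pi}^2\le\E_t(c^2/4+|c|/\alpha)$. By \eqref{eq:coefficients}, the $\mu_t$-average of this bound is at most $K/2+2/\alpha\le3/\alpha$. Also, since $p_t\ge(1-\varepsilon)\bar p_t$,
\[
  \E_tG_{t,\pi}=\E_t\{c\,(Y_t-1/2)\}
  =r^\star\{X_t,\pi(X_t)\}-\sum_a\bar p_t(a)r^\star(X_t,a)
  \ge\E_tD_{t,\pi}-\varepsilon.
\]

\emph{Charged regret.}
The denominator in \eqref{eq:floor} equals $\E_t\ell_t(A_t)$, so $\E_tF_t\le\beta$ and $\E_t\xi_t\le\E_tD_{t,\pi}$. For $t\ge s$, $\xi_t$ is the sum of $D_{t,\pi}-1\in[-2,0]$ and $F_t/\beta\ge0$. For $t<s$, $|\xi_t|\le1$. As $1/\beta>2$, both cases give $|\xi_t|\le1/\beta\le\Gbd$ and $\E_t\xi_t^2\le4+\E_tF_t/\beta^2\le3/\beta\le3/\alpha$.
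\end{proof}

\subsection{Proof of the regret guarantee}
\label{app:main}

We use three elementary inequalities, valid for $|x|\le1/2$:
\begin{equation}
\label{eq:elementary}
  e^x\le1+x+x^2,
  \qquad
  e^{-x-x^2}\le1-x,
  \qquad
  e^{x+x^2}\le1+x+4x^2.
\end{equation}
The first and third follow from $e^u\le1+u+u^2$ for $|u|\le1$. The second holds because $\log(1-x)+x+x^2$ vanishes at zero and has derivative $x(1-2x)/(1-x)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One step of the potential.}
Fix $(\pi,s)$ and drop it from the superscripts in \eqref{eq:charged} and \eqref{eq:potential}. For $t>\sigma$, the gains and $\xi_t$ vanish, so $P_t=P_{t-1}$. For $t\le\sigma$, put $z=\eta\xi_t$ and $x_{\pi'}=\eta G_{t,\pi'}$. These lie in $[-1/2,1/2]$ by Lemma~\ref{lem:round}. The update \eqref{eq:update} gives
\[
  \frac{P_t}{P_{t-1}}
  =\Bigl\{e^{z}\cdot e^{-x_\pi-x_\pi^2}\cdot\sum_{\pi'}\mu_t(\pi')e^{x_{\pi'}+x_{\pi'}^2}\Bigr\}^{1/3}
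  \le1+\frac13\Bigl\{z-x_\pi+z^2+4\sum_{\pi'}\mu_t(\pi')x_{\pi'}^2\Bigr\}.
\]
Here we bounded the geometric mean by the arithmetic mean, applied \eqref{eq:elementary}, and used $\sum_{\pi'}\mu_t(\pi')x_{\pi'}=0$. By Lemma~\ref{lem:round}, every round therefore satisfies
\[
  \E_tP_t\le P_{t-1}\exp(\eta\theta/3),
  \qquad
  \theta:=\varepsilon+15\eta/\alpha.
\]

\emph{Markov's inequality.}
There are $NT$ pairs $(\pi,s)$, each with $P_0^{\pi,s}=N^{1/3}$. Hence, with probability at least $1-\delta$,
\[
  \sum_{\pi,s}P_T^{\pi,s}\le\frac{NT}{\delta}\,N^{1/3}\exp(\eta\theta T/3).
\]
Since $\mu_{T+1}(\pi)\le1$, on this event $\sum_t\xi_t^{\pi,s}\le4L/\eta+\theta T$ for all $(\pi,s)$. Now choose $s$ by Lemma~\ref{lem:count}. For every $\pi$,
\begin{equation}
\label{eq:final}
  \sum_{t=1}^TD_{t,\pi}
  \le\sum_{t=1}^\sigma D_{t,\pi}+T-\sigma
  \le\frac1\beta+\sum_{t=1}^T\xi_t^{\pi,s}
  \le\frac1\beta+\frac{4L}{\eta}+\varepsilon T+\frac{15\eta T}{\alpha}.
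\end{equation}

\emph{Substituting the tuning.}
Let $\Gamma=\sqrt{TL/\alpha}$, so that the claimed bound is $\min\{T,29\Gamma\}$. The regret never exceeds $T$, so assume $\Gamma\le T$. Then $L/\alpha=\Gamma^2/T\le\Gamma$, and both $1/\beta$ and $2KL$ are at most $L/\alpha$. From \eqref{eq:tuning},
\[
\begin{gathered}
  \varepsilon T\le\sqrt{KTL}\le\Gamma,
  \qquad
  \eta T/\alpha\le\Gamma,
  \qquad
  KL/\varepsilon=\max\{2KL,\sqrt{KTL}\}\le\Gamma,\\
  L/\eta=\max\Bigl\{KL/\varepsilon+2L/\alpha,\ \sqrt{3KTL+\Gamma^2}\Bigr\}\le3\Gamma.
\end{gathered}
\]
The right side of \eqref{eq:final} is thus at most $(1+12+1+15)\Gamma=29\Gamma$.
\end{proof}

\section{Extended Related Work}
\label{app:related}

This appendix groups earlier work by the part of the proof that it informs. None of the cited results is used as a black box.

\paragraph{The original analysis.}
The model, the algorithm, its tuning, and the regret rate are due to \citet{lee2026}, as is the distinction between floor and additional acquisitions. The gain estimates in Lemma~\ref{lem:round} are a shortened form of those in their Appendix~C.1. Their Appendix~C.2 already uses the quadratic term of the update to absorb the comparator's estimation error, through versions of the last two inequalities in \eqref{eq:elementary}. What we add is Lemma~\ref{lem:count}, the charge \eqref{eq:charged}, and the analysis through the potential \eqref{eq:potential}.

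\paragraph{Exponential weights with limited feedback.}
Exp3.P and Exp4.P obtain high-probability guarantees by adding a variance bonus to the weights \citep{auer2002,beygelzimer2011}. Budgets on observed feedback are studied by \citet{cesabianchi2005} for prediction with experts and by \citet{audibert2010} for bandits. These results concern other algorithms and do not cover the pacing rule of \ASB.

\paragraph{Exponential supermartingales.}
The middle inequality in \eqref{eq:elementary} is Lemma~1 of \citet{cesabianchi2007}. \citet{wintenberger2017} builds a supermartingale with observed squared increments from it and applies this to second-order aggregation. Taking a root to separate dependent exponential factors is a standard device, usually carried out with H\"older's inequality. The factor $1/\mu_{t+1}(\pi)$ is analogous to the prior--posterior ratio of \citet{waudbysmith2020}, which is a martingale at the true parameter. Here no policy need be true, and the exponentiated regret compensates for the drift.

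\paragraph{Stopping at depletion.}
Analyses of online allocation commonly split the regret at the time a resource is depleted and bound the number of remaining rounds; see, for example, \citet{balseiro2023}. Bounding a shortfall by the largest surplus over windows ending at the present time is classical in queueing \citep{loynes1962}. Lemma~\ref{lem:count} applies these two ideas to the interval caps of \ASB.

\end{document}
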